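# Polynomial simulation of branch-and-bound with Lovász-Schrijver relaxations of fixed rank for a fixed number of constraints

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract**

Jarre (2018) has shown that Chvátal's knapsack problems remain exponentially hard for branch-and-bound when the LP bound is replaced with the Goemans-Williamson relaxation. In this note that result is extended from one class of instances to all instances. Consider any binary linear program with $n$ variables and a fixed number of constraints, solved by branching on variables. Applying a fixed number of rounds of the semidefinite Lovász-Schrijver operator at each node reduces the size of the best tree by at most a polynomial factor. For one constraint and $k$ rounds the factor is at most $n^{6k}$. No such statement holds for triangle inequalities. A knapsack problem is given for which the Goemans-Williamson relaxation with triangle inequalities certifies optimality at the root, while every tree using $k$ rounds has at least $2^{n/2}n^{-6k}$ leaves.

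**Key words:** Semidefinite relaxation, branch-and-bound algorithm, Lovász-Schrijver operator, triangle inequalities.

## 1 Introduction

In 2018, Jarre [9] returned to the knapsack problems on which, by a theorem of Chvátal [4], branch-and-bound with LP bounds and dominance takes exponential time for every choice of branching variables. He showed that the semidefinite relaxation of Goemans and Williamson [7] does not change this. Stronger relaxations, such as those with triangle inequalities, were left aside.

This note shows that no special class of instances is needed. For a fixed number of constraints, *every* lower bound on the size of trees with LP bounds carries over, up to a polynomial factor, to any fixed number of rounds of the operator $N_+$ of Lovász and Schrijver [12] (Theorem 3.1). One round is already at least as strong as the relaxation in [9]. Triangle inequalities, on the other hand, can save an exponential factor on a single knapsack constraint (Theorem 4.1). Along the way, the exponent $n/2$ in Lemma 2.1 of [9] is corrected to $n/5$.

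The closest earlier comparisons are by Basu, Conforti, Di Summa and Jiang [2] and by Cornuéjols and Dubey [5]. Theorem 2.2 in [2] and Theorem 7 in [5] give polytopes for which one or two rounds of lift-and-project cuts, which are weaker than $N_+$, achieve what branch-and-bound achieves only with exponential trees. These polytopes have a linear number of constraints, and they show that some restriction on the constraints is necessary here. A polynomial simulation of cutting planes by branching is given in [2, Theorem 2.7] for a fixed number of *variables*. Other work concerns the relaxations without branching. Goemans and Tunçel [6] compare $N_+$ with its linear counterpart, Grigoriev [8] bounds the degree of sum-of-squares proofs for knapsack equations with equal weights, and [3, 10] study integrality gaps for the knapsack problem. A polynomial simulation of $N_+$ on all instances appears to be new even for one constraint and one round.

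## 2 The results by Chvátal and Jarre

The problems studied here have the form

$$\min\ c^Tx \ \mid\ x\in P\cap\{0,1\}^n,\qquad P:=\{x\in[0,1]^n \mid Ax\ge b\}, \tag{1}$$

with arbitrary real data, $n\ge2$, and $\operatorname{rank}(A)\le m$ for some $m\ge1$. Only the rank of $A$ will matter, so a knapsack inequality and a knapsack equation both have $m=1$.

### 2.1 Branch-and-bound trees

A subproblem is a face $F$ of the cube, obtained by fixing some variables to $0$ or $1$. A *tree* has the whole cube as its root, and each inner node is split in two by fixing one free variable. The number of leaves exceeds the number of inner nodes by one.

Let $g$ be an affine function. A tree *proves* $g\ge0$ (or $g>0$) if this inequality holds on $P\cap F$ for every leaf $F$. In the best case the optimal value $\omega$ is known from the start, and a run of branch-and-bound with LP bounds is a tree that proves $c^Tx-\omega\ge0$. A tree that proves $-1\ge0$ is said to *refute* $P$.

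Four simple facts are used throughout.

1. A vertex $v$ of $P$ has at most $m$ fractional coordinates. Otherwise some $\xi\ne0$ supported on these coordinates satisfies $A\xi=0$, and $v\pm\varepsilon\xi\in P$ for small $\varepsilon>0$.
2. The set $P\cap F$ is the convex hull of the vertices of $P$ that lie in $F$. Call a vertex $v$ *bad* if $g(v)\le0$. A tree proves $g>0$ exactly when no leaf contains a bad vertex. Moreover, if $\varepsilon>0$ is small enough, then every tree proving $g+\varepsilon>0$ proves $g\ge0$.
3. In its free variables, $P\cap F$ is again of the form (1) with the same $m$. All upper bounds below remain valid when there are fewer than $n$ variables.
4. If every leaf fixes at least $p$ variables to zero or at least $q$ variables to one, then there are at least $\binom{p+q}{p}$ leaves. This follows by induction from Pascal's rule.

### 2.2 Exponential running time

The instances in [4, 9] are

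$$\min\ a^Tx\ \mid\ a^Tx\ge\beta,\quad x\in\{0,1\}^n,\qquad \beta:=\Big\lfloor\tfrac12\sum_i a_i\Big\rfloor, \tag{2}$$

with positive integers $a_i$ and $n=10r$. Three conditions are imposed in [9]:

*i)* different sets of items have different weights,

*ii)* any $n-r$ items weigh at least $\beta$,

*iii)* no set of items weighs exactly $\beta$.

As noted in [4, 9], condition *i)* prevents any open subproblem from dominating another. By *iii)*, a subproblem cannot be deleted as long as its relaxation has value $\beta$. Hence every run with LP bounds refutes

$$P_=:=\{x\in[0,1]^n\mid a^Tx=\beta\}.$$

Lemma 2.1 in [9] states a lower bound of order $2^{n/2}$ under *i)–iii)*. The count given there runs over all sets of $r$ variables, whereas a single tree need not branch on all these sets. The bound is indeed exponential, but its exponent is smaller.

**Lemma 2.1** *Under ii), every tree that refutes $P_=$ has at least $2^{n/5}/(r+1)$ leaves. There are instances satisfying i)–iii) that are solved with LP bounds by a tree with $2^{n/5+1}$ leaves.*

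**Proof.** Let $F$ fix at most $r$ variables to zero and at most $r-1$ to one. By *ii)*, the maximum of $a^Tx$ on $F$ is at least $\beta$. Also by *ii)*, any $r$ items weigh at most $\sum_i a_i-\beta\le\beta+1$, so the minimum is at most $\beta$. Thus $F$ meets $P_=$ and is not a leaf. Fact 4 gives at least $\binom{2r+1}{r}\ge4^r/(r+1)$ leaves.

Now let $M:=2^{n+1}$. Put $a_i:=M+2^{i-1}$ for $i\le2r+1$, call these items heavy, and put $a_i:=2^{i-1}$ otherwise. Reduction modulo $M$ gives *i)*. Here $\beta=rM+3\cdot2^{n-1}-1$. A set therefore weighs less than $\beta$ if it has at most $r$ heavy items, and more than $\beta$ otherwise. This gives *ii)* and *iii)*. Once all heavy variables are fixed, the LP is infeasible or has an integral optimal solution. □

The relaxation used in [9] is obtained by setting $a_{n+1}:=\sum_{i\le n}a_i-2\beta$ and solving

$$\min\ \sum_{i,j=1}^{n+1}a_ia_jX_{ij}\quad\text{for}\quad X\succeq0,\quad X_{11}=\dots=X_{n+1,n+1}=1. \tag{3}$$

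A positive optimal value shows that no set weighs $\beta$. By [9, Lemma 3.1] the value is positive only if one $|a_i|$ exceeds the sum of the others, and in that case a single branching refutes $P_=$. The same applies to each subproblem, so (3) saves at most a factor of two on any instance. This observation is the starting point of the next section.

## 3 Including Lovász-Schrijver relaxations

Let $\mathcal E$ be the compact convex set of symmetric matrices $Y\succeq0$, indexed by $0,\dots,n$, with $Y_{00}=1$ and $Y_{ii}=Y_{0i}$ for all $i$. For a polynomial $f$ of degree at most two, $Y[f]$ denotes the number obtained by replacing $x_i$ with $Y_{0i}$ and $x_ix_j$ with $Y_{ij}$. The $2n$ functions $x_i$ and $1-x_i$ are called *literals*.

For a compact convex set $Q\subseteq[0,1]^n$, the set $N_+(Q)$ of [12] consists of all points $(Y_{01},\dots,Y_{0n})$ with $Y\in\mathcal E$ such that

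$$Y[\ell h]\ge0\quad\text{for every literal $\ell$ and every affine $h$ that is nonnegative on $Q$.} \tag{4}$$

The set $N_+(Q)$ is compact and convex, lies in $Q$, contains the 0/1 points of $Q$, and is monotone in $Q$. Put $N_+^0(Q):=Q$ and $N_+^k(Q):=N_+(N_+^{k-1}(Q))$.

If $Q$ lies in a proper face with a free variable, $N_+(Q)$ may equally be computed in the free variables, since the rows of $Y$ for the fixed variables are zero or equal to row $0$. A subproblem without free variables is its own relaxation and needs no attention below.

If $Y$ satisfies (4) for $Q=P_=$, then $Y[(a^Tx-\beta)^2]=0$. With $z_i:=2x_i-1$ and $z_{n+1}:=1$, the matrix $X_{ij}:=Y[z_iz_j]$ then has value zero in (3). Thus $N_+$ deletes every subproblem that (3) deletes.

**Theorem 3.1** *Let $P$ be as in (1), let $g$ be affine, and let $k\ge1$. Suppose a tree with $s$ leaves satisfies $g\ge0$ on $N_+^k(P\cap F)$ for every leaf $F$. Then it can be extended to a tree that proves $g\ge0$ and has at most $Rs$ leaves, where*

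*a) $R=\sum_{i\le\lceil3m/2\rceil}\binom ni$ if $k=1$,*

*b) $R=n^{6k}$ if $m=1$,*

*c) $R=n^{C(m)k^2}$ in general, with $C(m)$ depending only on $m$.*

The extension is made leaf by leaf, and leaves that were deleted by dominance can be left as they are. So the factor $R$ also applies to runs with dominance, provided that deletion by dominance is optional and both runs are supplied with the same feasible solutions. A cut on the objective value may be included in $P$ for both runs. This raises $m$ by at most one, and for (2) it does not raise $m$.

For (2) under *iii)*, a subproblem $F$ can be deleted by an $N_+^k$ bound only if $N_+^k(P_=\cap F)$ is empty. Lemma 2.1 and part *b)* with $g=-1$ therefore give the following extension of [9].

**Corollary 3.2** *On every instance (2) satisfying i)–iii), branch-and-bound with dominance and with $k$ rounds of $N_+$ at each node generates at least $2^{n/5}n^{-6k}/(r+1)$ leaves. This is exponential for all $k\le n/(60\log_2n)$.*

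By Facts 2 and 3 it suffices to prove Theorem 3.1 for $s=1$ and for strict inequalities. That is, $g>0$ on $N_+^k(P)$ is assumed, and a tree with at most $R$ leaves that proves $g>0$ is to be found. The proof starts from a standard duality argument.

**Lemma 3.3** *Let $g>0$ on $N_+(Q)$. Then there are $\mu\ge0$ and affine functions $h_\ell$, one for each literal and all positive on $Q$, such that*

$$Y\Big[\mu g-\sum_\ell \ell h_\ell\Big]>0\quad\text{for all } Y\in\mathcal E. \tag{5}$$

*In particular, $g>0$ on $N_+(Q')$ for every compact convex $Q'\subseteq[0,1]^n$ on which all $h_\ell$ are nonnegative.*

**Proof.** The polynomials $\mu g-\sum_\ell\ell h_\ell$ with $\mu\ge0$ and $h_\ell\ge0$ on $Q$ form a convex cone. For each $Y\in\mathcal E$ some member $f$ of the cone has $Y[f]>0$, because either (4) fails or $Y[g]>0$. By compactness, finitely many members $f_1,\dots,f_t$ suffice for all $Y$.

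The compact convex set $\{(Y[f_1],\dots,Y[f_t])\mid Y\in\mathcal E\}$ then misses the nonpositive orthant. Strict separation yields a nonnegative combination of the $f_i$ that satisfies (5). Adding a small positive constant to each $h_\ell$ preserves (5).

Finally, (4) for $Q'$ and (5) give $\mu Y[g]>0$, and hence $Y[g]>0$. □

### 3.1 One round

The dual solution of the semidefinite program supplies a branching order. The rank of $A$ then limits the number of subproblems that survive in this order.

A set $U\subseteq\{0,1\}^t$ *shatters* a set $S$ of coordinates if every 0/1 assignment on $S$ occurs in $U$. By Sauer's lemma [13], if $U$ shatters no set of more than $D$ coordinates, then $|U|\le\sum_{i\le D}\binom ti$.

**Proof of Theorem 3.1 a).** Assume $P\ne\emptyset$, and apply Lemma 3.3 with $Q=P$. The set $\mathcal E$ contains a positive definite matrix, namely the moment matrix of the uniform distribution on $\{0,1\}^n$. Semidefinite duality applied to (5) therefore gives $d\in\mathbb R^n$ such that

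$$f:=\mu g-\sum_\ell\ell h_\ell+\sum_id_ix_i(1-x_i)$$

is a positive constant plus a sum of squares of affine functions.

By Farkas' lemma, each $h_\ell$ is a nonnegative combination of literals and of components of $Ax-b$. (The constant $1$ is a sum of two literals.) For a literal $\ell$ of the variable $x_i$ one has $\ell(1-\ell)=x_i(1-x_i)$ and $\ell^2=\ell-x_i(1-x_i)$. After changing $d$ accordingly,

$$f=\mu g+\sum_id_ix_i(1-x_i)-p-q. \tag{6}$$

Here $p$ is a nonnegative combination of products of two literals of *different* variables. The polynomial $q$ is a nonnegative combination of literals and of products of a literal with a component of $Ax-b$. Thus $q\ge0$ on $P$, and the quadratic part of $q$ vanishes on the kernel of $A$.

Renumber the variables so that $d_1\ge\dots\ge d_n$. Since $f>0$, every bad vertex $v$ satisfies

$$0\le p(v)<\sum_id_iv_i(1-v_i). \tag{7}$$

Let $U_t$ be the set of vectors in $\{0,1\}^t$ that form the first $t$ coordinates of a bad vertex. By (7), $U_n$ is empty. Branch on $x_{t+1}$ at exactly those nodes $(x_1,\dots,x_t)=u$ with $u\in U_t$. No leaf contains a bad vertex, so this tree proves $g>0$. It has $\sum_{t<n}|U_t|$ inner nodes.

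Fix $t$ with $U_t\ne\emptyset$ and put $\delta:=d_{t+1}$. By (7) and Fact 1, $\delta>0$, and

$$p(v)<m\delta/4$$

for every bad vertex $v$ whose first $t$ coordinates are integral.

Suppose $U_t$ shatters $S$. Let $p_S$ consist of those terms of $p$ whose two variables both lie in $S$, and let $\Lambda$ be the sum of their coefficients. Then $p_S<m\delta/4$ at every 0/1 assignment on $S$. The average of $p_S$ over these assignments is $\Lambda/4$, so

$$\Lambda<m\delta. \tag{8}$$

Write the quadratic part of $p_S$ as $\xi^TH\xi$ with $H$ symmetric. Then $H$ has zero diagonal and $\sum_{i,j}|H_{ij}|\le\Lambda$. Let $V$ be the space of vectors $\xi$ supported on $S$ with $A\xi=0$, so that $\dim V\ge|S|-m$. The quadratic part of $f$ is positive semidefinite. Hence (6) gives

$$\xi^TH\xi\le-\sum_{i\in S}d_i\xi_i^2\le-\delta\|\xi\|^2\qquad\text{for }\xi\in V.$$

Let $\Pi$ be the orthogonal projector onto $V$. Since $2\Pi-I$ is an orthogonal matrix, $|\Pi_{ij}|\le\frac12$ for $i\ne j$. Together with (8) this yields

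$$\delta(|S|-m)\le-\operatorname{trace}(H\Pi)\le\Lambda/2<m\delta/2.$$

Thus $|S|\le D:=\lceil3m/2\rceil-1$. By Sauer's lemma the number of leaves is at most

$$1+\sum_{t<n}\sum_{i\le D}\binom ti=\sum_{i\le D+1}\binom ni.\qquad\square$$

### 3.2 Several rounds and one constraint

Lemma 3.3 suggests an induction: first prove the $2n$ inequalities $h_\ell>0$, and then apply part *a)* at each leaf. However, the common refinement of $2n$ small trees can be exponentially large. For $m=1$ this is avoided by using the same branching order in all trees.

For $m=1$ the constraints $Ax\ge b$ depend only on one linear form $a^Tx$. After complementing and renumbering variables, assume $a_1\ge\dots\ge a_n\ge0$. Call a tree *ordered* if it branches on $x_{t+1}$ at every inner node of depth $t$.

**Lemma 3.4** *If $m=1$ and $g>0$ on $N_+(P)$, then $g>0$ is proved by an ordered tree with at most $n^5/2$ leaves.*

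**Proof.** By part *a)*, some tree $T$ with $s\le1+n+\binom n2\le n^2$ leaves proves $g>0$. A bad vertex $v$ has exactly one fractional coordinate $j$, and $a_j>0$ because $v$ is a vertex. Call $(v_1,\dots,v_{j-1})$ the *head* of $v$.

Let $F_0$ and $F_1$ be the leaves of $T$ that contain the points obtained by rounding $v_j$ down and up. They are different, since no leaf contains $v$. Their last common ancestor branches on $x_j$. So the pair $\{F_0,F_1\}$ determines $j$, as well as which leaf is $F_0$.

The pair also determines the head. Otherwise there are bad vertices $v,v'$ with the same pair and with $v_i=0$, $v_i'=1$ for some $i<j$. Then $x_i$ is free in both leaves. The function $a_ix_i+a_jx_j$ is less than $a_j$ at $v$ and greater than $a_j$ at $v'$. Choose $x$ between $v$ and $v'$ where it equals $a_j$. Let $x^0$ and $x^1$ arise from $x$ by replacing $(x_i,x_j)$ with $(a_j/a_i,0)$ and $(0,1)$, respectively. Then

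$$x^0\in P\cap F_0,\qquad x^1\in P\cap F_1,\qquad x=(1-x_j)x^0+x_jx^1.$$

Hence $g(x)>0$, which contradicts $g(v),g(v')\le0$.

There are thus at most $\binom s2$ heads. The ordered tree whose inner nodes are the initial segments of the heads has no bad vertex in a leaf. It has at most $n\binom s2+1\le n^5/2$ leaves. □

**Proof of Theorem 3.1 b).** It is shown by induction on $k$ that an ordered tree with at most $n^{6k}$ leaves exists. For $k=0$ the root suffices.

For $k\ge1$ apply Lemma 3.3 with $Q=N_+^{k-1}(P)$. Each inequality $h_\ell>0$ is proved by an ordered tree with at most $n^{6(k-1)}$ leaves. The union of these $2n$ trees is an ordered tree with at most $2n\cdot n^{6(k-1)}$ leaves, and it proves all $h_\ell>0$. At each of its leaves $F$, Lemma 3.3 gives $g>0$ on $N_+(P\cap F)$. Attaching the trees of Lemma 3.4 completes the induction. □

### 3.3 Several rounds and several constraints

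For $m>1$ each vector $w$ in the row space of $A$ has its own order of the variables by size, and these orders have to be reconciled.

A *pattern* is a pair $(w,u)\in\mathbb R^n\times\{0,1\}^n$. A face *agrees* with the pattern if each of its fixed variables $x_i$ with $|w_i|\ge1$ has the value $u_i$. A tree *$K$-serves* the pattern if every leaf that agrees with it fixes all variables $x_i$ with $|w_i|\ge K$.

**Lemma 3.5** *Let $g>0$ on $N_+(P)$, let $K$ be a positive integer, and put $\gamma:=m+1+2mK+m2^{m+1}$. There are at most $(n+1)^\gamma$ patterns, with $w$ in the row space of $A$, such that every tree that $K$-serves all of them proves $g>0$.*

**Proof.** By part *a)*, some tree $T$ with $s\le(n+1)^{2m}$ leaves proves $g>0$. A bad vertex $v$ has a set $B$ of fractional coordinates with $1\le|B|\le m$. For $\sigma\in\{0,1\}^B$, let $F_\sigma$ be the leaf of $T$ containing the point that equals $\sigma$ on $B$ and $v$ elsewhere.

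Sort the bad vertices into classes according to $B$ and $(F_\sigma)_\sigma$. There are at most $(n+1)^ms^{2^m}$ classes. Two vertices of a class that coincide outside $B$ lie in the same faces of the cube, so only one of them is kept. Each class then has fewer than $2^n$ members.

Let $G$ be a nonempty subset of a class and let $x$ be its centroid, so that $x\in P$ and $g(x)\le0$. For $i\notin B$ put $\rho_i:=\min\{x_i,1-x_i\}$. A variable with $\rho_i>0$ takes both values on $G$ and is therefore free in every $F_\sigma$. Let $e_j$ denote the $j$-th unit vector, and put

$$Z:=\{A\xi\ \mid\ \xi_i=0\text{ for }i\in B,\ \ |\xi_i|\le\rho_i/m\text{ for }i\notin B\}.$$

Suppose that for each $j\in B$ one had $Ae_j=A\xi^j$ with $\xi^j$ as in the definition of $Z$. Then the points

$$x^\sigma:=x+\sum_{j\in B}(\sigma_j-x_j)(e_j-\xi^j)$$

lie in the cube, satisfy $Ax^\sigma=Ax$, and belong to $F_\sigma$. So $g(x^\sigma)>0$ for all $\sigma$. If the $\sigma_j$ are drawn independently with means $x_j$, the mean of $x^\sigma$ is $x$. This contradicts $g(x)\le0$.

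Hence $Ae_j\notin Z$ for some $j\in B$. Separating $Ae_j$ from $Z$ and scaling gives a vector $w=A^Ty$ with

$$w_j=K,\qquad\sum_{i\notin B}\rho_i|w_i|<mK.$$

Let $\bar u$ be a 0/1 vector nearest to $x$. For $i\notin B$, the number $\rho_i$ is the fraction of $G$ that differs from $\bar u$ in coordinate $i$. By Markov's inequality, at least half of the $v\in G$ differ from $\bar u$ in fewer than $2mK$ of the coordinates $i\notin B$ with $|w_i|\ge1$.

Take all patterns $(w,u)$ with $u$ at Hamming distance at most $2mK$ from $\bar u$. There are at most $(n+1)^{2mK}$ of them. A face containing one of the vertices $v$ just described fixes no variable in $B$, and so it agrees with one of these patterns. It also leaves $x_j$ free. It is therefore not a leaf of any tree that $K$-serves these patterns.

Start with $G$ equal to the whole class, remove the vertices that have been dealt with, and repeat. The class is exhausted after at most $n$ steps. Multiplying the three counts gives the bound. □

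Put $K_m:=2(m+1)!-1$, so that $K_0=1$ and $K_m=(m+1)K_{m-1}+m$. The next proof uses the classical device of a basis of maximum volume, called a barycentric spanner in [1].

**Lemma 3.6** *Let $L\ge1$ patterns be given whose vectors $w$ lie in a subspace $W$ of dimension at most $m$. Then a tree with at most $(n+1)^mL^{m(m+1)/2}$ leaves $K_m$-serves all of them.*

**Proof.** The proof is by induction on $m$. For $m=0$ the root suffices.

Let $m\ge1$. Call a pattern *active* at a node if the node agrees with it and has a free variable $x_i$ with $|w_i|\ge K_m$. A pattern that is inactive at a node is inactive at all its descendants, and the task is to reach leaves without active patterns. Call a node *regular* if it has an active pattern and if, for each fixed variable $x_i$, some active pattern has $|w_i|\ge m$.

Grow a tree as follows. At a regular node choose an active pattern, denote its vector by $z$, and branch on a free variable $x_i$ that maximizes $|z_i|$. Stop at the nodes that are not regular.

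To count the regular nodes, choose at each of them at most $m$ active patterns whose vectors form a basis of maximum volume for the span of all active vectors. By Cramer's rule, each active vector is a combination of this basis with coefficients in $[-1,1]$. So for each fixed variable $x_i$, one of the chosen patterns has $|w_i|\ge1$ and thereby prescribes the value of $x_i$.

Two different nodes of equal depth fix some variable to opposite values, so they cannot have the same chosen patterns. Hence there are at most $nL^m$ regular nodes, and at most $(n+1)L^m$ leaves.

Consider a leaf that still has active patterns. It has a fixed variable $x_i$ with $|w_i|<m$ for all of them. Let $z$ be the vector that was used when branching on $x_i$. Then $z_i\ne0$, and $|z_l|\le|z_i|$ for every variable $x_l$ that is still free. For each active pattern $(w,u)$ put

$$w':=\frac1{m+1}\Big(w-\frac{w_i}{z_i}z\Big).$$

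These vectors lie in $\{w\in W\mid w_i=0\}$, which has dimension at most $m-1$. For each free variable $x_l$ one has $|(m+1)w_l'-w_l|<m$. Consequently

$$|w_l'|\ge1\ \Rightarrow\ |w_l|\ge1,\qquad\qquad|w_l|\ge K_m\ \Rightarrow\ |w_l'|\ge K_{m-1}.$$

Restrict the patterns $(w',u)$ to the free variables, and attach a tree that $K_{m-1}$-serves them. By the first implication, a new leaf that agrees with $(w,u)$ also agrees with the restricted pattern $(w',u)$. By the second, it fixes all variables with $|w_l|\ge K_m$. The total number of leaves is at most $(n+1)L^m\cdot(n+1)^{m-1}L^{m(m-1)/2}$. □

**Proof of Theorem 3.1 c).** Put $\mathcal G_k:=\{g\}$. Suppose $\mathcal G_t$ is a set of functions that are positive on $N_+^t(P)$, with $t\ge1$. Apply Lemma 3.3 with $Q=N_+^{t-1}(P)$ to each of them, and collect the resulting functions $h_\ell$ in $\mathcal G_{t-1}$. Then $|\mathcal G_t|\le(2n)^{k-t}\le(n+1)^{2k}$ for all $t$.

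The functions in $\mathcal G_0$ are positive on $P$, so the root proves their positivity. Suppose a tree proves positivity of all functions in $\mathcal G_{t-1}$. At each leaf $F$, all functions in $\mathcal G_t$ are positive on $N_+(P\cap F)$ by Lemma 3.3. Apply Lemma 3.5 with $K=K_m$ to each of them on $P\cap F$, and serve all resulting patterns by Lemma 3.6. The extended tree proves positivity of all functions in $\mathcal G_t$, and the number of leaves has grown by a factor of at most $(n+1)^{m+m^2(\gamma+2k)}$.

After $k$ such stages the tree proves $g>0$. Since $n+1\le n^2$, one may take $C(m):=2m+2m^2(\gamma+2)$. □

### 3.4 The exponents in parts a) and b)

Two examples show that these exponents are optimal up to constant factors. Both use the following consequence of (4). If $Y_{0i}>0$, then the *conditional point* $(Y_{ij}/Y_{0i})_j$ lies in $Q$ and has $i$-th coordinate one. If $Y_{0i}=0$, then row $i$ of $Y$ vanishes.

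**Lemma 3.7** *For $m=1$ and $1\le k\le n$, the factor $R$ in Theorem 3.1 cannot be smaller than $\binom{n+1}k$. For $k=1$ and $n$ a multiple of $2m$, it cannot be smaller than $\lfloor n/(4m^2)\rfloor^m$.*

**Proof.** The first example is the uniform knapsack constraint $\sum_ix_i\le k-\frac12$, compare [5, 10]. It is shown by induction on $t\ge1$ that a point $\bar x\in N_+^t(P)$ with ones on a set $I$ of $k-t$ coordinates satisfies $\sigma(\bar x)\le t-1$, where $\sigma:=\sum_{i\notin I}x_i$.

Let $Y$ be a matrix for $\bar x$. The conditional point for $i\notin I$ lies in $N_+^{t-1}(P)$ and has ones on $I\cup\{i\}$. For $t=1$ no such point exists, so $\sigma(\bar x)=0$. For $t>1$ the induction hypothesis gives $Y[x_i\sigma]\le(t-1)\bar x_i$. Hence

$$\sigma(\bar x)^2\le Y[\sigma^2]\le(t-1)\sigma(\bar x),$$

which completes the induction. Thus $\sum_ix_i\le k-1$ holds on $N_+^k(P)$. In a tree proving this inequality, every leaf fixes at least $k$ ones or at least $n-k+1$ zeros, and Fact 4 applies.

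The second example has $m$ disjoint blocks. Each has variables $x_1,\dots,x_\nu,y_1,\dots,y_\nu$, where $\nu:=n/(2m)$, and the constraint

$$2\sigma\le1+\eta,\qquad\sigma:=\sum_ix_i,\quad\eta:=\frac1\nu\sum_iy_i.$$

If $x_i=1$, the constraint forces $\sigma=\eta=1$. Therefore (4) gives $Y[\sigma^2]=Y[\sigma\eta]=Y[\sigma]$, and it also gives $Y[\eta^2]\le Y[\eta]$. So $0\le Y[(\eta-\sigma)^2]\le Y[\eta-\sigma]$. The sum $g$ of $\eta-\sigma$ over all blocks is thus nonnegative on $N_+(P)$.

Consider a tree proving $g\ge0$, and choose for each block an integer $\tau$ with $1\le\tau\le\nu/(2m)$. Follow a path from the root as follows. The first $\tau-1$ branchings in a block are answered by $x_i=0$ or $y_i=1$, and the next one by the opposite value. These answers extend to a feasible 0/1 point of the block with $\eta-\sigma\le(\tau-1)/\nu<1/(2m)$. (If some $x_i$ is one, set all $y_l$ to one. Set all other free variables to zero.) Later branchings in the block are answered according to this point.

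A block with fewer than $\tau$ branchings has a feasible point with $\eta-\sigma<1/(2m)-1/2$, obtained by setting one free $x_i$ to $\frac12$ and its other free variables to zero. As long as there is such a block, $g$ takes a negative value on the current subproblem. So the path does not end before every block has had its $\tau$ branchings, and the leaf determines all the numbers $\tau$. This gives at least $\lfloor\nu/(2m)\rfloor^m$ leaves. □

## 4 Including triangle inequalities

The triangle inequalities for (3) are

$$|X_{il}+X_{jl}|\le1+X_{ij}\qquad\text{for all } i,j,l. \tag{9}$$

Those that involve the index $n+1$ correspond to products of two literals. They are part of (4), and so their effect is covered by Theorem 3.1. The remaining ones behave quite differently, as the next example shows. Its weights combine widely separated scales, in the spirit of the decomposable knapsack problems in [11].

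Let now $n=2r$, and choose integers

$$M_j>2\sum_{l<j}M_l+2^{r+1}\qquad(j=1,\dots,r), \tag{10}$$

for example $M_j=2^r4^j$. The items come in pairs $p_j,q_j$ with weights

$$a_{p_j}:=M_j,\qquad a_{q_j}:=M_j+2^j. \tag{11}$$

Then $\beta=\sum_jM_j+2^r-1$ and $a_{n+1}=0$.

**Theorem 4.1** *Problem (2) with the weights (11) satisfies i) and iii) and has optimal value $\beta+1$. The relaxation (3) with the inequalities (9) has a positive optimal value, and so it certifies optimality at the root. On the other hand, for every $k\ge0$, a tree with $N_+^k(P_=\cap F)=\emptyset$ for all leaves $F$ has at least $2^{n/2}n^{-6k}$ leaves.*

**Proof.** Consider two sets of equal weight. By (10), applied to the largest $j$ at which they might differ in this respect, they contain the same number of items from each pair. The terms $2^j$ then show that they contain the same items $q_j$. This gives *i)*.

Call a set a *transversal* if it contains exactly one item of each pair. The weight of a transversal differs from $\beta$ by an odd number of absolute value less than $2^r$. It equals $\beta+1$ for $\{p_1,\dots,p_{r-1},q_r\}$. For any other set, let $j$ be the last pair from which it does not contain exactly one item. Its weight differs from $\beta$ by at least $M_j-\sum_{l<j}M_l-2^r>0$. This gives *iii)* and the optimal value.

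Suppose $X$ is feasible for (3) and (9) with value zero. Since $X\succeq0$, it follows that $Xa=0$. It is shown for $j=r,r-1,\dots,1$ that rows $p_j$ and $q_j$ of $X$ add up to zero.

Let $y$ be the sum of these two rows and put $\theta:=1+X_{p_jq_j}\ge0$. Then $y_{p_j}=y_{q_j}=\theta$, and (9) bounds all entries of $y$ by $\theta$ in absolute value. For $l>j$, the induction hypothesis and the symmetry of $X$ give $y_{p_l}+y_{q_l}=0$. Therefore

$$0=a^Ty=\sum_{l\le j}M_l(y_{p_l}+y_{q_l})+\sum_{l=1}^r2^ly_{q_l}\ \ge\ \theta\Big(2M_j-2\sum_{l<j}M_l-2^{r+1}\Big).$$

By (10), $\theta=0$, and hence $y=0$.

Row $q_r$ of the equation $Xa=0$ now reads $\sum_l2^lX_{q_rq_l}=0$. But this sum is at least $2^r-(2^r-2)>0$. So no feasible $X$ has value zero, and by compactness the optimal value is positive.

Finally, consider a tree that refutes $P_=$. If a leaf contained two transversals, both variables of some pair $j$ would be free in it. Setting both to zero, or both to one, changes the weight of a transversal by at least $M_j>2^r$. The leaf would then contain points on both sides of the hyperplane $a^Tx=\beta$, and so it would meet $P_=$. Hence there are at least $2^r$ leaves. This is the claim for $k=0$, and Theorem 3.1 *b)* gives it for $k\ge1$. □

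Since *i)* holds, dominance does not shorten these trees.

## 5 Final remark

Theorem 3.1 compares the sizes of trees that branch on variables, with relaxations computed from the original constraints in at most $k$ rounds. It does not cover cuts of unbounded rank, Gomory cuts, or branching on general disjunctions, and Theorem 4.1 shows that it cannot cover triangle inequalities. The exponents in parts *a)* and *b)* have the right order. The exponent in part *c)* is quadratic in $k$, and the constant $C(m)$ obtained here grows factorially. Whether a factor $n^{O(mk)}$ suffices in general remains open.
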